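\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}

\title{Mode Estimation with the Bagged $k$-Distance:\\
A Short Proof and the Sharp Number of Bagging Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, elementary proof of the mode estimation theorem for Hang's \textit{bagged $k$-distance for mode-based clustering} (\textit{BDMBC}). We compute the mean and variance of the $k$-distance in one bag and pass to the average over all bags by Jensen's inequality. The theorem as stated in arXiv:2210.09786 needs two corrections. The number $k_L$ of neighbors must be at most a small multiple of the sample size $n$, as the original proof tacitly assumes. The stated number $B$ of bagging rounds is also too small: for bags of size $s$, we show that the claimed rate $(\log n/n)^{1/(4+d)}$ holds with the claimed probability if and only if $B\gtrsim n/s$. The separation of the clusters holds over the whole stated range of $B$, for any fixed threshold above $1/2$. The H\"older and unflatness assumptions are not needed.
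\end{abstract}

\section{Introduction}

When the modes of a density have different heights, there may be no single density level that separates them. The BDMBC algorithm of Hang \cite{hang} thresholds a local rank instead. It averages $k$-nearest neighbor distances over $B$ subsamples of size $s$ and ranks each observation among its $k_L$ nearest neighbors by this average. The main result, \cite[Theorem 1]{hang}, asserts that every mode is recovered at the rate $(\log n/n)^{1/(4+d)}$ and that the estimates of different modes lie in different clusters. Up to the logarithm, this is the minimax rate \cite{tsybakov90}.

The argument in \cite{hang} starts by conditioning on the data. The bagged distance then becomes a combination of all $n$ nearest neighbor distances with random weights. Controlling it requires beta-binomial moments, a count of the possible orderings of the sample, and VC bounds, and the whole proof runs through thirteen lemmas and nine propositions. Our starting point is that, without this conditioning, one bag is just an i.i.d.\ sample of size $s$. This leads to two contributions.

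\textit{(i)} We prove the theorem, in corrected form, from the first two moments of a single $k$-distance, Jensen's inequality, and the Chernoff bound for binomial variables. For every $B$ allowed in \cite{hang}, we obtain the separation of the clusters and the rate $(\log n/n)^{1/(4+d)}+B^{-1/4}$. This is the claimed rate once $B\gtrsim n/s$.

\textit{(ii)} We show that the statement cannot be proved without correction. At the smallest $B$ allowed in \cite{hang}, the claimed rate fails with probability at least $1/4-o(1)$, for every admissible density and in every dimension. The condition $B\gtrsim n/s$ is necessary, and so is an upper bound on $k_L$.

All statements and numbers quoted from \cite{hang} refer to the arXiv version of October 2022. We have not compared it with the text of the later journal version \cite{hang25}, and we make no claim about the parameter conditions there.

Section \ref{sec:method} recalls the algorithm. Section \ref{sec:results} states the results and relates them to earlier work. Section \ref{sec:error} presents the error analysis, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusions} concludes. The proof of the main theorem consists of Sections \ref{sec:proof-error} and \ref{sec:proof-main}. Section \ref{sec:proof-lower} serves only to show that the condition on $B$ is necessary.

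\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Let $D_n=(X_1,\ldots,X_n)$ be an i.i.d.\ sample from a distribution $P$ with density $f$ on $\X=[0,1]^d$. We write $B(x,t)$ for the closed Euclidean ball and $V_d$ for the volume of the unit ball. Let $\M$ be the set of modes (local maximizers) of $f$, and let $\M_t:=\bigcup_{m\in\M}B(m,t)$. Throughout,
\[
h:=(\log n/n)^{\frac1{4+d}},\qquad\text{so that}\qquad nh^{4+d}=\log n .
\]
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, on the number of bags, or on the point $x$ under consideration. All asymptotic statements are for sufficiently large $n$. We use the Chernoff bound in the following form: a binomial variable $\xi$ with mean $\mu$ satisfies
\begin{equation}\label{eq:chernoff}
\Prob(|\xi-\mu|\ge\eta\mu)\le 2e^{-\eta^2\mu/3},\qquad 0<\eta\le1 .
\end{equation}

\subsection{Bagged $k$-Distance for Mode-Based Clustering}

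The following definitions are those of \cite{hang}. Let $I_1,\ldots,I_B$ be independent uniformly random $s$-element subsets of $\{1,\ldots,n\}$, independent of the data. The $b$-th bag is $D_b:=\{X_i:i\in I_b\}$. Let $R_k(x;D)$ be the distance from $x$ to its $k$-th nearest neighbor in $D$, and let $X_{(i)}(x)$ be the $i$-th nearest neighbor of $x$ in the full sample. The \textit{bagged $k$-distance} and the empirical \textit{probability of localized level sets} (\textit{PLLS}) are
\[
R^B(x):=\frac1B\sum_{b=1}^BR_{k_D}(x;D_b),
\qquad
\widehat p(x):=\frac1{k_L}\sum_{i=1}^{k_L}\boldsymbol 1\bigl\{R^B(X_{(i)}(x))\ge R^B(x)\bigr\}.
\]
The set of mode estimates is $\widehat\M:=\{X_i:\widehat p(X_i)=1\}$. For a threshold $\lambda\le1$, restrict the $k_G$-nearest neighbor graph of the sample to the vertices with $\widehat p(X_i)\ge\lambda$. The connected components of this subgraph form the family $\mathcal C_B(\lambda)$ of clusters. Our arguments apply to both the ordinary and the mutual nearest neighbor graph.

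\section{Theoretical Results}\label{sec:results}

We need only the following two hypotheses, which are Assumptions 1\textit{(i)} and 2 of \cite{hang}.

\begin{assumption}[Boundedness]\label{ass:bounded}
There are constants $\underline c,\overline c>0$ with $\underline c\le f\le\overline c$ on $\X$.
\end{assumption}

\begin{assumption}[Nondegenerate Modes]\label{ass:modes}
The set $\M$ consists of finitely many interior points of $\X$. The density is twice continuously differentiable near each mode and has a negative definite Hessian at it.
\end{assumption}

\subsection{Convergence Rates of BDMBC for Mode Estimation}\label{sec:upper}

In terms of $h$, the choices of $k_D$, $s$, $B$ and $k_G$ in \cite[Theorem 1]{hang} are
\begin{equation}\label{eq:param}
k_D\asymp\log n,\qquad s\asymp nh^4,\qquad B\ge h^{-3}\log n,\qquad k_G\asymp\log n .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:bounded} and \ref{ass:modes} hold and fix $\lambda_0\in(1/2,1)$. There is a constant $\kappa>0$, depending only on $f$ and $\lambda_0$, with the following property. If \eqref{eq:param} holds and $nh^d\lesssim k_L\le\kappa n$, then with probability at least $1-2/n^2$:
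\begin{enumerate}
\item[(i)] for every $m\in\M$ there is an $\widehat m\in\widehat\M$ with $\|\widehat m-m\|\lesssim h+B^{-1/4}$;
\item[(ii)] for every $\lambda\in[\lambda_0,1]$, these estimates lie in pairwise distinct clusters of $\mathcal C_B(\lambda)$.
\end{enumerate}
In particular, $\|\widehat m-m\|\lesssim(\log n/n)^{1/(4+d)}$ whenever $B\gtrsim n/s\asymp h^{-4}$.
\end{theorem}

\subsection{The Necessary Number of Bagging Rounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:bounded} and \ref{ass:modes} hold, and let $k_D\asymp\log n$, $s\asymp nh^4$ and $k_L/(nh^d)\to\infty$. For every $m\in\M$ and $K>0$ there is a constant $C$ such that, for all large $n$ and all $B\le n/s$,
\[
\Prob\bigl(\widehat\M\cap B(m,Kh)=\emptyset\bigr)\ge\tfrac14\,n^{-CBs/n}-Ch^2 .
\]
\end{theorem}

\subsection{Comments and Discussions}

\subsubsection{Comments on the Original Statement}

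Besides Assumptions \ref{ass:bounded} and \ref{ass:modes}, \cite[Theorem 1]{hang} assumes that $f$ is $\alpha$-H\"older with $\alpha\le1$, and that $P(|f-u|\le\epsilon)\le c_\gamma\epsilon^\gamma$ for all $u\in[0,\overline c]$ and all small $\epsilon$, where $2\alpha\gamma\le4+d$. Its parameters are \eqref{eq:param} and $k_L\gtrsim nh^{\alpha\gamma}\log n$. Its conclusion is that, with probability at least $1-3/n^2$, part \textit{(i)} of Theorem \ref{thm:main} holds with the rate $h$ and part \textit{(ii)} holds for thresholds above some constant.

Covering $[0,\overline c]$ by $O(1/\epsilon)$ intervals of length $\epsilon$ gives $1\lesssim\epsilon^{\gamma-1}$, so $\gamma\le1$. Hence the original choice of $k_L$ satisfies $k_L\gtrsim nh^d\log n$, which meets the lower bounds on $k_L$ in both of our theorems. If $Bs/n\to0$ along a subsequence, then along it the bound of Theorem \ref{thm:lower} is $n^{-o(1)}$, which exceeds $3/n^2$. This proves the following.

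\begin{corollary}
Assume the hypotheses of \cite[Theorem 1]{hang} and $k_L\le\kappa n$. Then its conclusion holds for all large $n$ if and only if $B\gtrsim n/s$.
\end{corollary}

For the permitted value $B=\lceil h^{-3}\log n\rceil$ we have $(Bs/n)\log n\asymp h(\log n)^2\to0$, so the claimed rate fails with probability at least $1/4-o(1)$. The hypotheses are not vacuous: they hold for $f(x)\propto d-\|x-m\|^2$, with $m$ the center of $\X$, $\alpha=1$ and $\gamma=1/2$. The gap lies in \cite[Proposition 5]{hang}, whose proof is omitted there. That proposition needs a bagging error of order $h^3$, whereas \cite[Proposition 1]{hang} gives $h^{5/2}$ for this $B$.

An upper bound on $k_L$ is also unavoidable. If $k_L=n$, then $\widehat\M$ consists of the minimizers of $R^B$ over the whole sample. By Proposition \ref{prop:uniform} below, it then misses a fixed neighborhood of the lower of two modes of unequal height, with probability tending to one. The proof in \cite{hang} uses such an upper bound when it places the $k_L$ neighbors of $\widehat m$ in a fixed small ball around $m$.

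\subsubsection{Comments on the Method of Proof}

Several ingredients are borrowed. The beta law of the mass of a nearest neighbor ball is classical \cite{biau}. Cai, Yang, Ma and Hang \cite{cai} use it, with the normalizing constant that we call $a$, for bagged distances with disjoint bags and a Lipschitz density. Proposition \ref{prop:mgf} is a variant of Hoeffding's block argument for U-statistics \cite[Section 5]{hoeffding}. Other exponential bounds for averages over finitely many subsamples appear in \cite{clemencon,maurer,ke}. Locating a mode by a uniform bound and quadratic growth, and isolating it by a region that graph edges cannot cross, are ideas from \cite{chaudhuri,dasgupta} that \cite{hang} also uses. Theorem \ref{thm:lower} adapts Le Cam's two-point method \cite[Chapter 2]{tsybakov09}.

The simplification over \cite{hang} has two sources. First, we treat the randomness of the data and of the bags in one step, so the weighted nearest neighbor representation and the auxiliary density estimator are not needed. Second, we never estimate the population PLLS. It suffices to observe that, on a shell around a mode, almost half of the neighbors of a point have visibly higher density than the point itself. This removes the VC theory and the unflatness assumption, and it gives the explicit threshold $1/2$.

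\section{Error Analysis}\label{sec:error}

In this section, Assumptions \ref{ass:bounded} and \ref{ass:modes} and the choices \eqref{eq:param} are in force. We compare $R^B$ with a multiple of
\[
g:=f^{-1/d}.
\]
At each mode, $g$ has zero gradient and a positive definite Hessian. Fix $r>0$ so small that the balls $B(m,4r)$, $m\in\M$, are disjoint subsets of $\X$ on which $g$ is $C^2$ with positive definite Hessian. Then
\begin{equation}\label{eq:convex}
g(x)-g(m)\asymp\|x-m\|^2,\qquad\|\nabla g(x)\|\gtrsim\|x-m\|,\qquad x\in B(m,4r).
\end{equation}
For $x\in\X$ and $0\le t\le\sqrt d$, the set $B(x,t)\cap\X$ contains the cube $x+(t/\sqrt d)(\X-x)$. Hence
\begin{equation}\label{eq:mass}
P(B(x,t))\asymp t^d,\qquad x\in\X,\quad 0\le t\le\sqrt d .
\end{equation}
Finally, let $N:=\min\{B,\lfloor n/s\rfloor\}$, which acts as the effective number of independent bags. By \eqref{eq:param}, we have $h^{-3}\le N\lesssim h^{-4}$.

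The first proposition bounds the bias and the variance for one bag.

\begin{proposition}\label{prop:onebag}
There is a number $a\asymp h$, not depending on $x$, such that for all $x\in\M_{3r}$,
\[
|\E R_{k_D}(x;D_1)-a\,g(x)|\lesssim h^3,\qquad\operatorname{Var}R_{k_D}(x;D_1)\lesssim h^2/\log n .
\]
\end{proposition}

The second shows that an average over the bags concentrates like an average of $N$ independent terms.

\begin{proposition}\label{prop:mgf}
Let $\phi$ be a symmetric measurable function of $s$ points with $\E\phi(D_1)=0$ and $\E\phi(D_1)^2\le\sigma^2$. If $\theta\in\mathbb R$ and $|\theta\phi|\le1$, then
\[
\E\exp\biggl(\frac{\theta N}{B}\sum_{b=1}^B\phi(D_b)\biggr)\le\exp(4N\theta^2\sigma^2).
\]
\end{proposition}

Together they give the only property of $R^B$ that the proof of Theorem \ref{thm:main} uses.

\begin{proposition}\label{prop:uniform}
With probability at least $1-1/n^2$,
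\[
\sup_{x\in\M_{3r}}|R^B(x)/a-g(x)|\lesssim N^{-1/2}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:error}}\label{sec:proof-error}

\begin{proof}[Proof of Proposition \ref{prop:onebag}]
Let $F(t):=P(B(x,t))$. For $t\le r$, Taylor's formula gives $F(t)=V_df(x)t^d(1+O(t^2))$, because the linear term integrates to zero over the ball. Thus
\[
t=g(x)\,(F(t)/V_d)^{1/d}+O(t^3).
\]
This also holds for $r<t\le\sqrt d$, where all terms are bounded and $t^3\ge r^3$. Put $T:=R_{k_D}(x;D_1)$ and $U:=F(T)$. By \eqref{eq:mass},
\begin{equation}\label{eq:T}
T=g(x)\,(U/V_d)^{1/d}+O(U^{3/d}).
\end{equation}
The bag $D_1$ is an i.i.d.\ sample from $P$ and $F$ is continuous. So, whatever $x$ is, $U$ is distributed as the $k_D$-th smallest of $s$ independent uniform variables, and $\E U^j=\prod_{i=0}^{j-1}\frac{k_D+i}{s+1+i}$. With $q:=\E U=k_D/(s+1)\asymp h^d$, this gives $\operatorname{Var}U\le q^2/k_D$ and $\E U^6\le(6q)^6$. Using $|z^{1/d}-1|\le|z-1|$ for $z\ge0$, and Jensen's inequality, we obtain
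\[
\|U^{1/d}-q^{1/d}\|_{L_2}\le q^{1/d}/\sqrt{k_D},\qquad\|U^{3/d}\|_{L_2}\le(6q)^{3/d}\lesssim h^3 .
\]
Hence $a:=\E(U/V_d)^{1/d}\asymp h$. By \eqref{eq:T}, $T$ has mean $a\,g(x)+O(h^3)$ and standard deviation $O(h/\sqrt{k_D}+h^3)=O(h/\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mgf}]
Write $\E_*$ for the conditional expectation given the data, and let $\Psi:=\E_*e^{\theta\phi(D_1)}$. Given the data, the bags are i.i.d. Since $N\le B$, Jensen's inequality yields
\[
\E_*\exp\biggl(\frac{\theta N}{B}\sum_{b=1}^B\phi(D_b)\biggr)
=\Bigl(\E_*e^{\theta\phi(D_1)N/B}\Bigr)^B\le\Psi^N\le e^{N(\Psi-1)} .
\]
Now permute the data uniformly at random and cut off $N$ disjoint blocks of size $s$, which is possible since $Ns\le n$. Let $Y_1,\ldots,Y_N$ be the values of $\phi$ on these blocks. Given the data, each $Y_j$ has the law of $\phi(D_1)$, so $N(\Psi-1)=\E_*\sum_j(e^{\theta Y_j}-1)$. Unconditionally, the $Y_j$ are i.i.d. By Jensen's inequality again,
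\[
\E e^{N(\Psi-1)}\le\bigl(\E\exp(e^{\theta Y_1}-1)\bigr)^N\le(1+4\theta^2\sigma^2)^N\le\exp(4N\theta^2\sigma^2).
\]
The middle step uses $\exp(e^u-1)\le1+u+4u^2$ for $|u|\le1$. This holds because the Taylor coefficients of the left side are nonnegative, begin with $1,1$, and sum to $e^{e-1}<6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Fix $x\in\M_{3r}$ and let $\phi(D):=R_{k_D}(x;D)-\E R_{k_D}(x;D_1)$. Then $|\phi|\le\sqrt d$, and by Proposition \ref{prop:onebag} we may take $\sigma^2=C_1h^2/\log n$ for a constant $C_1$. Proposition \ref{prop:mgf} applies with $\theta=\pm\log n/(h\sqrt N)$, because $|\theta|\le\sqrt h\log n\to0$. By Markov's inequality,
\[
\Prob\Bigl(|R^B(x)-\E R^B(x)|\ge(4C_1+6)\,h/\sqrt N\Bigr)\le2e^{-(4C_1+6)\log n+4C_1\log n}=2n^{-6}.
\]
Take an $h^3$-net of each ball $B(m,3r)$, with $O(h^{-3d})=O(n^3)$ points in total. By the union bound and Proposition \ref{prop:onebag}, with probability at least $1-1/n^2$ we have $|R^B-a\,g|\lesssim h/\sqrt N+h^3$ on these nets. Every $k$-distance is $1$-Lipschitz in $x$, hence so is $R^B$, and $g$ is Lipschitz on each ball. The bound therefore extends to $\M_{3r}$. Finally, divide by $a\asymp h$ and use $h^2\lesssim N^{-1/2}$.
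\end{proof}

\subsection{Proofs Related to Section \ref{sec:upper}}\label{sec:proof-main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Choice of constants.} Let $v(\delta)$ be the fraction of the volume of the unit ball that lies in $\{y:y_1\ge\delta\}$. Since $v(\delta)\to1/2$ as $\delta\to0$, we can fix $\delta\in(0,1/2)$ with $(1-\delta)^3v(\delta)>1-\lambda_0$.

Let $S$ be the union of the shells $\{x:r\le\|x-m\|\le2r\}$, $m\in\M$. By \eqref{eq:convex}, $\|\nabla g\|\ge c_0$ on $S$ for some $c_0>0$. For $x\in S$, define a radius $\rho_x$ and a cap $A_x$ by
\[
P(B(x,\rho_x))=(1-\delta)k_L/n,\qquad
A_x:=\bigl\{y\in B(x,\rho_x):\langle\nabla g(x),y-x\rangle\le-\delta\rho_x\|\nabla g(x)\|\bigr\}.
\]
By \eqref{eq:mass}, $\rho_x\asymp(k_L/n)^{1/d}$, so $h\lesssim\rho_x\lesssim\kappa^{1/d}$. Choose $\kappa$ so small that $P(B(z,r))\ge2\kappa$ for all $z\in\X$ and, for all $x\in S$,
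\begin{equation}\label{eq:cap}
\rho_x\le r,\qquad g\le g(x)-c_0\delta\rho_x/2\ \text{ on }A_x,\qquad P(A_x)\ge(1-\delta)\,v(\delta)\,P(B(x,\rho_x)).
\end{equation}
The second condition follows for small $\kappa$ from Taylor's formula. The third follows because $f$ is uniformly continuous and bounded below on $\M_{3r}$.

\smallskip
\textit{Counting points.} Consider the sets $B(m,h)$ for $m\in\M$, the sets $B(X_i,r)$ for all $i$, and the sets $B(X_i,\rho_{X_i})$ and $A_{X_i}$ for $X_i\in S$. Each of these $O(n)$ sets $E$ has $nP(E)\gtrsim nh^d=h^{-4}\log n$. Each depends on at most one observation, and given that observation, the number of other observations in it is binomial. By \eqref{eq:chernoff} with $\eta=\delta/2$, with probability at least $1-1/n^2$ every such $E$ contains between $(1-\delta)nP(E)$ and $(1+\delta)nP(E)$ observations. In that case:
\begin{enumerate}
\item[(a)] each $B(m,h)$ contains an observation;
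\item[(b)] each $B(X_i,r)$ contains more than $\kappa n\ge\max\{k_L,k_G\}$ observations;
\item[(c)] for $X_i\in S$, the ball $B(X_i,\rho_{X_i})$ contains at most $k_L$ observations, and at least $(1-\delta)^3v(\delta)k_L>(1-\lambda_0)k_L$ of them lie in $A_{X_i}$.
\end{enumerate}
We work on the intersection of this event with that of Proposition \ref{prop:uniform}. It has probability at least $1-2/n^2$.

\smallskip
\textit{Proof of (i).} Let $\widehat m$ minimize $R^B$ among the observations in $B(m,2r)$. Comparing it with an observation $z\in B(m,h)$ from (a), we get from \eqref{eq:convex} and Proposition \ref{prop:uniform} that
\[
\|\widehat m-m\|^2\lesssim g(\widehat m)-g(m)\le g(z)-g(m)+O(N^{-1/2})\lesssim h^2+B^{-1/2}.
\]
In particular, $\|\widehat m-m\|<r$. By (b), the $k_L$ nearest neighbors of $\widehat m$ lie in $B(m,2r)$. Hence $\widehat p(\widehat m)=1$, that is, $\widehat m\in\widehat\M$.

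\smallskip
\textit{Proof of (ii).} Let $x$ be an observation in $S$. Since $N^{-1/2}\le h^{3/2}$ and $\rho_x\gtrsim h$, Proposition \ref{prop:uniform} and \eqref{eq:cap} give $R^B(y)<R^B(x)$ for all $y\in A_x$. By (c), more than $(1-\lambda_0)k_L$ of the $k_L$ nearest neighbors of $x$ lie in $A_x$. Therefore $\widehat p(x)<\lambda_0\le\lambda$, and the subgraph defining $\mathcal C_B(\lambda)$ has no vertex in $S$. By (b), its edges have length at most $r$, so none of them crosses a shell. The cluster of $\widehat m$ thus lies in $B(m,r)$, and these balls are disjoint for different modes.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:lower}}\label{sec:proof-lower}

The function $R^B$ depends on at most $Bs$ observations. We show that these are too few to detect an exchange of a small ball around the mode with a nearby ball. The exchange includes a slight dilation, which takes care of ties.

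\begin{proof}[Proof of Theorem \ref{thm:lower}]
We condition on $I_1,\ldots,I_B$ throughout, and bound from below the conditional probability $\pi$ that $\widehat\M\cap B(m,Kh)=\emptyset$. Write $X=(X_1,\ldots,X_n)$.

\smallskip
\textit{Two windows.} Let $w:=Lh$, with a constant $L\ge K$ chosen below. Let $\tau:=1+h^2$ and pick $m'$ with $\|m'-m\|=7w$. Define
\[
A:=B(m,\tau w)\subset W:=B(m,3\tau w),\qquad A':=B(m',w)\subset W':=B(m',3w).
\]
For large $n$, the balls $W$ and $W'$ are disjoint subsets of $B(m,r)$. Let $Z(X)$ and $Z'(X)$ be the minima of $R^B$ over the observations in $A$ and in $A'$, respectively, with $\min\emptyset:=\infty$. Both are almost surely positive, since $k_D\ge2$.

Since $sh^d\asymp\log n$, we can choose $L$ so that $sP(A)$ and $sP(A')$ are at least $\max\{2k_D,48\log n\}$. Also, $nP(B(m,10w))\asymp nh^d=o(k_L)$. By \eqref{eq:chernoff} and $B\le n$, the following event $G$ has probability at least $1-n^{-2}$: every bag has at least $k_D$ points in each of $A$ and $A'$, and $B(m,10w)$ contains at most $k_L$ observations.

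Suppose that $G$ occurs and that $x\in\widehat\M\cap B(m,Kh)$. Then $x\in A$ and $A'\subset B(x,9w)\subset B(m,10w)$. So every observation in $A'$ is among the $k_L$ nearest neighbors of $x$, and $Z(X)\le R^B(x)\le Z'(X)$. Consequently,
\begin{equation}\label{eq:success}
\Prob\bigl(G\cap\{Z(X)\le Z'(X)\}\bigr)\ge1-\pi-n^{-2}.
\end{equation}

\smallskip
\textit{Exchanging the windows.} Let $\Phi$ be the involution of $\X$ that maps $W'$ onto $W$ by $x\mapsto m+\tau(x-m')$, maps $W$ onto $W'$ by the inverse map, and fixes all other points. We apply $\Phi$ to samples coordinatewise. On $G$, the $k_D$ nearest neighbors of a point of $A$ in any bag lie in $W$, and those of a point of $A'$ lie in $W'$. The same is true for the sample $\Phi X$, because $\Phi$ exchanges $A$ and $A'$. Hence, on $G$,
\[
Z(\Phi X)=\tau Z'(X),\qquad Z'(\Phi X)=Z(X)/\tau .
\]
The event in \eqref{eq:success} therefore implies $Z(\Phi X)>Z'(\Phi X)$. So if $Y$ has the law of $\Phi X$, each of the events $\{Z(X)\le Z'(X)\}$ and $\{Z(Y)>Z'(Y)\}$ has probability at least $1-\pi-n^{-2}$. It follows that, under any coupling of $X$ and $Y$,
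\begin{equation}\label{eq:anycoupling}
\Prob\bigl(Z(X)=Z(Y),\ Z'(X)=Z'(Y)\bigr)\le2\pi+2n^{-2}.
\end{equation}

\smallskip
\textit{A coupling.} The coordinates of $Y$ are i.i.d. Their density $\widetilde f$ equals $\tau^{-d}f\circ\Phi$ on $W$, $\tau^df\circ\Phi$ on $W'$, and $f$ elsewhere. Since $\nabla f(m)=0$, we have $f=f(m)+O(h^2)$ on $W\cup W'$. Thus $\widetilde f/f=1+O(h^2)$ on this set, whose volume is $O(h^d)$, and
\[
\int\sqrt{f\widetilde f}=1-\frac12\int\Bigl(\sqrt f-\sqrt{\widetilde f}\Bigr)^2=1-O(h^{4+d})=1-O(\log n/n).
\]
Under a maximal coupling of two densities $p$ and $\widetilde p$, the two variables agree with probability $\int\min\{p,\widetilde p\}\ge\frac12(\int\sqrt{p\widetilde p})^2$. This is Le Cam's inequality, which follows from Cauchy--Schwarz and $\int\max\{p,\widetilde p\}\le2$.

Let $J:=\bigcup_bI_b$, so that $|J|\le Bs$. Couple the vectors $X_J$ and $Y_J$ maximally. Independently, for each $i\notin J$, couple $X_i$ and $Y_i$ maximally. Then, for a constant $C$,
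\[
\Prob(X_J=Y_J)\ge\tfrac12\bigl(1-O(\log n/n)\bigr)^{2Bs}\ge\tfrac12\,n^{-CBs/n}.
\]
For $i\notin J$ we have $\Prob(X_i\ne Y_i\mid X)=(1-\widetilde f(X_i)/f(X_i))_+=O(h^2)$, and likewise given $Y$.

Each of the four minima $Z(X)$, $Z'(X)$, $Z(Y)$, $Z'(Y)$, if finite, is attained at a least index, which is a function of $X$ alone or of $Y$ alone. So with probability $1-O(h^2)$, we have $X_i=Y_i$ for all those among these indices that lie outside $J$. If in addition $X_J=Y_J$, then the two samples define the same function $R^B$, and each contains the minimizers of the other. In that case $Z(X)=Z(Y)$ and $Z'(X)=Z'(Y)$. By \eqref{eq:anycoupling},
\[
2\pi+2n^{-2}\ge\tfrac12\,n^{-CBs/n}-O(h^2).
\]
The constants do not depend on $I_1,\ldots,I_B$. Averaging over the bags and enlarging $C$ gives the theorem.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Mode recovery by BDMBC follows from a single estimate: near the modes, the normalized bagged $k$-distance is uniformly within $O(N^{-1/2})$ of $f^{-1/d}$, where $N=\min\{B,\lfloor n/s\rfloor\}$. Quadratic growth then locates the modes, and counting points in a spherical cap separates their clusters. The rate $(\log n/n)^{1/(4+d)}$ is attained with the stated confidence exactly when the total size $Bs$ of the bags is at least a constant fraction of $n$.

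\end{document}
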